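# NEARLY SHARP SAMPLE SIZES FOR SEPARABLE PROBABILISTIC CONSTRAINTS, DISTRIBUTION BY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a joint probabilistic constraint with $m$ random right-hand sides is replaced by $N$ scenarios, the probability level has to be raised by a safety margin to keep the sampled level set inside the true one. We consider the margin that works at all levels above a given $p\ge 1/2$, and determine its expected value for every distribution, within a factor $O(\log^{3/2}(3mN))$. The answer involves only the probabilities that a row is the sole one violated. The same probabilities give nearly matching bounds on the logarithm of the number of approximate $p$-efficient points needed to describe the level sets. For Gaussian vectors, and more generally for linear images of isotropic noise with subexponential tails and scores, both quantities are determined by the correlation matrix, up to logarithmic factors. For these models, the length of a minimum spanning tree of the correlation distances can replace $m$ in the sample size.

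**Key words.** Probabilistic constraints, Sample approximation, $p$-efficient points, Correlation, Empirical processes

**AMS subject classifications.** 90C15, 60E15, 60G15, 62G30

## 1. Introduction.

Reliability requirements in reservoir management, finance and transportation are often expressed by a separable probabilistic constraint [17],

$$\mathbb P[g(x)\ge \xi]\ge p, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^m$ and $\xi$ is a random vector. The constraint says that $g(x)$ lies in a level set of the distribution function of $\xi$, whose minimal elements are the $p$-efficient points [11]. In computations the distribution is commonly replaced by $N$ scenarios. Each scenario brings a binary variable, so $N$ should be as small as feasibility allows.

This work starts from the study of van Ackooij, Berge, de Oliveira and Sagastizábal [1]. Those authors ask how large $N$ must be for the sampled feasible set to lie inside the true one, and they use the shape of the probability function to improve an earlier estimate. Their experiments suggest that dimension is a poor guide. With 250 scenarios, the reported infeasibility is about $0.05$ for a reservoir problem with 168 Gaussian components, and about $0.2$ for transportation problems with only 50. We ask which property of the distribution governs the sample size.

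The usual a priori bounds do not answer this question. They grow linearly with $m$ [15], with the number of decision variables [6], or with the support rank [18]. With $\alpha=1-p$, the general result in [14] gives $O(m\log(1/\alpha)/(\alpha\varepsilon^2))$ scenarios for a margin $\varepsilon\alpha$. The bounds in [7] adapt to the instance, but only after a solution is computed. In probability theory, suprema of empirical processes are characterized by an infimum over decompositions of the function class [19, Ch. 6], which remains to be evaluated for each class. Explicit distribution-dependent rates are known for the marginal means of a binary vector [2, 9]. Rates for probabilities of staying below a boundary are given in [13], for smoothed processes and restricted families of boundaries.

We show that the governing quantity is the probability $s_j(v)$ that, in the system $\xi\le v$, row $j$ is violated and no other row is. Let $D_N(\alpha)$ be the largest amount by which the sample underestimates a violation probability not exceeding $\alpha$, and put

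$$\theta_N(\alpha):=\sup\Big\{\sum_{j=1}^m\min\Big\{s_j(v),\sqrt{s_j(v)/N}\Big\}:\ \mathbb P[\xi\le v]\ge1-\alpha\Big\}. \tag{1.2}$$

Our main result is that, for every distribution, every $N$ and every $\alpha\le1/2$,

$$\tfrac1{16}\,\theta_N(\alpha)\le \mathbb E D_N(\alpha)\le C\log^{3/2}(3mN)\,\theta_N(\alpha).$$

We then evaluate (1.2), up to logarithms, for every Gaussian vector and for the wider class of linear models satisfying (5.1). The dimension $m$ is replaced by a geometric parameter of the correlation matrix. At fine accuracy this parameter has order $\sqrt m$ for cumulated, well-conditioned inflows. For an autoregressive sequence with correlation time $\tau\in[1,m]$ it has order $m/\sqrt\tau$, although there are only about $m/\tau$ nearly independent rows.

The lower bounds concern the inclusion of level sets at all levels above $1-\alpha$. This is the guarantee needed for a sample to serve every mapping $g$. A particular problem, for instance one with few decision variables, may need fewer scenarios.

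Several ideas used below have precedents. Irredundant subfamilies govern the worst-case complexity of intersection-closed classes [12] and of constraint sparsification [5], and (1.2) is a weighted, single-distribution counterpart of that notion. Approximation of Gaussian polytopes by few half-spaces is studied in [10]. Lemma 5.2 uses an anti-concentration argument of Nazarov's type [16], and Lemma 5.3 uses the smoothed maximum and integration by parts familiar from [8]. To our knowledge, the two-sided estimates in Theorems 3.2, 4.1 and 5.4 are new.

Section 2 introduces the margin and the sole violations, and Section 3 relates them. Section 4 counts approximate $p$-efficient points. Section 5 treats linear models, and Section 6 compares several correlation structures.

We write $[m]=\{1,\dots,m\}$, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $|\cdot|$ for the norm or the cardinality. The vector of ones is $\mathbf 1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

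## 2. The sampled problem and preliminary concepts.

### 2.1. Standing conditions.

Until Section 5, the law $P$ of $\xi$ is arbitrary. The empirical measure of $N$ independent scenarios is $P_N$. Thresholds $v$ range over $(\mathbb R\cup\{+\infty\})^m$, and we put

$$A(v):=\{y\in\mathbb R^m: y_j>v_j\text{ for some }j\},\qquad r(v):=P(A(v)),\qquad r_N(v):=P_N(A(v)).$$

For $T\subset[m]$, the vector $v_T$ agrees with $v$ on $T$ and equals $+\infty$ elsewhere. Passing from $v$ to $v_T$ deletes rows, so $r(v_T)\le r(v)$. The true and sampled level sets are

$$\mathcal Z_p:=\{v\in\mathbb R^m:r(v)\le1-p\},\qquad \mathcal Z^N_p:=\{v\in\mathbb R^m:r_N(v)\le1-p\}.$$

Constraint (1.1) reads $g(x)\in\mathcal Z_p$. Its sampled version with margin $\eta$ is $g(x)\in\mathcal Z^N_{p+\eta}$. No convexity is assumed.

### 2.2. The safety margin.

For $\alpha>0$, define

$$D_N(\alpha):=\sup\{r(v)-r_N(v): r(v)\le\alpha\}\in[0,\alpha].$$

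By right continuity, rational or infinite thresholds suffice in the supremum, which is therefore measurable.

No margin $\eta<D_N(\alpha)$ is valid at all levels $p\ge1-\alpha$. Indeed, take $v$ with $r(v)\le\alpha$ and $r(v)-r_N(v)>\eta$, and let $p=1-r_N(v)-\eta>1-\alpha$. Replacing any infinite components of $v$ by large numbers gives a point of $\mathcal Z^N_{p+\eta}\setminus\mathcal Z_p$.

If the marginals are continuous, every $\eta>D_N(\alpha)$ is valid at all levels $p\in[1-\alpha,1)$. When $r(v)>1-p$, some $w\ge v$ has $r(w)=1-p$, and then $r_N(v)\ge r_N(w)>1-p-\eta$. In this case $D_N(\alpha)$ is exactly the critical margin. Corollary 3.3 also covers laws with atoms.

### 2.3. Sole violations.

Define the disjoint subsets of $A(v)$

$$E_j(v):=\{y:\ y_j>v_j,\ y_i\le v_i\text{ for all }i\ne j\},\qquad s_j(v):=P(E_j(v)).$$

The summands in (1.2) are $\varphi_N(s_j(v))$, where $\varphi_N(t):=\min\{t,\sqrt{t/N}\}$. We also use the counting function

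$$K_\alpha(\lambda):=\max_{v:\,r(v)\le\alpha}|\{j:s_j(v)\ge\lambda\}|,\qquad\lambda>0.$$

It is nonincreasing in $\lambda$ and satisfies

$$K_\alpha(\lambda)\le m,\qquad K_\alpha(\lambda)\,\varphi_N(\lambda)\le\theta_N(\alpha). \tag{2.1}$$

*Example 2.1 (Two extreme cases).* For any law, the Cauchy–Schwarz inequality gives $\theta_N(\alpha)\le\min\{\alpha,\sqrt{\alpha m/N}\}$. For independent continuous components and $\alpha\le1/2$, this is sharp within a factor 2: give each row violation probability $\alpha/m$. For comonotone components the violation events are nested. At most one $s_j(v)$ is then positive, and $\theta_N(\alpha)\le\sqrt{\alpha/N}$ for every $m$. □

## 3. Link between the margin and sole violations.

### 3.1. Selecting rows.

We approximate a violation set by keeping only the rows that are worth a price $\lambda$. Every retained row then has a large sole-violation probability in the reduced system.

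**LEMMA 3.1 (Penalized selection).** *Let $r(v)\le\alpha$, let $B\subset\mathbb R^m$ be a Borel set, and put $f(T):=P(A(v_T)\setminus B)$. For each $\lambda>0$, let $T_\lambda$ be any maximizer of $f(T)-\lambda|T|$ over $T\subset[m]$. Then:*

*(i) $|T_\lambda|\le K_\alpha(\lambda)$.*

*(ii) $P\big(A(v_S)\setminus(A(v_{T_\lambda})\cup B)\big)\le\lambda|S|$ for all $S\subset[m]$.*

*(iii) $f([m])-f(T_\lambda)\le\rho_\alpha(\lambda):=2\sum_{l\ge1}2^{-l}\lambda\,K_\alpha(2^{-l}\lambda)$.*

*Proof.* Write $T=T_\lambda$. For $j\in T$, optimality gives

$$\lambda\le f(T)-f(T\setminus\{j\})=P(E_j(v_T)\setminus B)\le s_j(v_T).$$

Since $r(v_T)\le\alpha$, item (i) follows. The left side of (ii) equals $f(T\cup S)-f(T)$, which is at most $\lambda|S|$ by optimality.

By (i), (ii) and monotonicity of $f$,

$$f(T_{\lambda/2})-f(T_\lambda)\le f(T_\lambda\cup T_{\lambda/2})-f(T_\lambda)\le\lambda K_\alpha(\lambda/2).$$

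Add these inequalities for $\lambda,\lambda/2,\lambda/4,\dots$. Since $f(T_{\lambda'})\ge f([m])-\lambda'm$ for every $\lambda'>0$, we obtain (iii). □

### 3.2. The margin for an arbitrary distribution.

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Thm. 5.1], in the following form. Suppose a class of sets has at most $\Pi$ traces on any $2N$ points, and let $u=N^{-1}\log(8\Pi/\beta)$. With probability at least $1-\beta$, every set $S$ in the class satisfies

$$|P(S)-P_N(S)|\le2\sqrt{P(S)u}+4u. \tag{3.1}$$

**THEOREM 3.2 (Characterization of the margin).** *For every law $P$, $N\ge1$, $\alpha>0$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$D_N(\alpha)\le C\log^{3/2}(3mN/\beta)\,\theta_N(\alpha). \tag{3.2}$$

*Consequently $\mathbb ED_N(\alpha)\le C\log^{3/2}(3mN)\,\theta_N(\alpha)$. If $\alpha\le1/2$, then also*

$$\mathbb ED_N(\alpha)\ge\theta_N(\alpha)/16. \tag{3.3}$$

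*Proof.* Write $\theta=\theta_N(\alpha)$ and $\Lambda=\log(3mN/\beta)>1$.

*The sampling event.* Let $\mathcal D_k$ consist of the sets $A(v)\setminus A(w)$ for which $v$ and $w$ each have at most $k$ finite components. On $2N$ points, the half-spaces $\{y_j>t\}$ have at most $1+2mN$ traces in total. Hence $\mathcal D_k$ has at most $(1+2mN)^{2k}$ traces. Apply (3.1) to each $\mathcal D_k$, $k\in[m]$, with $\beta/m$ in place of $\beta$, so that $u\le4k\Lambda/N$. With probability at least $1-\beta$,

$$|P(S)-P_N(S)|\le4\sqrt{P(S)k\Lambda/N}+16k\Lambda/N\quad\text{for all }k\in[m],\ S\in\mathcal D_k. \tag{3.4}$$

We show that (3.4) implies (3.2).

*A chain of approximations.* Fix $v$ with $r(v)\le\alpha$. Use Lemma 3.1 with $B=\emptyset$ and prices $\lambda_l=2^{-l}$, and put $A_l=A(v_{T_{\lambda_l}})$. At price 1 the empty set is a maximizer, so we take $A_0=\emptyset$. Let $b$ be the largest nonnegative integer with $\lambda_b\ge\Lambda/N$, or $b=0$ if there is none. Then $b\le\log_2N$.

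For $1\le l\le b$, (2.1) gives $k_l:=K_\alpha(\lambda_l)\le\theta\sqrt{N/\lambda_l}$. By Lemma 3.1(i), the sets $A_l\setminus A_{l-1}$ and $A_{l-1}\setminus A_l$ belong to $\mathcal D_{k_l}$, and they are empty if $k_l=0$. By item (ii), each has probability at most $2\lambda_lk_l$. Since $\Lambda/N\le\lambda_l$, their deviations in (3.4) are each at most

$$22\,k_l\sqrt{\lambda_l\Lambda/N}\le22\,\theta\sqrt\Lambda.$$

Summing over $l$ gives $|P(A_b)-P_N(A_b)|\le44\,\theta\sqrt\Lambda\log_2N$.

*The remainder.* By Lemma 3.1(iii), $r(v)-P(A_b)\le2\sum_{l>b}\lambda_lK_\alpha(\lambda_l)$. We bound the terms using (2.1).

- If $1/N\le\lambda_l<\Lambda/N$, the term is at most $\theta\sqrt{N\lambda_l}$. These terms sum to at most $4\theta\sqrt\Lambda$.
- If $\lambda_l<1/N$, the term is at most $\min\{\theta,m\lambda_l\}$, and it vanishes when $\lambda_l>\theta$. These terms sum to at most $\theta(\log_2m+3)$.

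Since $A_b\subset A(v)$,

$$r(v)-r_N(v)\le\big(r(v)-P(A_b)\big)+\big(P(A_b)-P_N(A_b)\big)\le C\theta\Lambda^{3/2}.$$

This proves (3.2). Integrating the tail gives the upper bound on the expectation.

*The lower bound.* Fix $v$ with $r(v)\le\alpha\le1/2$, and abbreviate $E_j=E_j(v)$, $s_j=s_j(v)$ and $\hat s_j=P_N(E_j)$. Let $E=\bigcup_jE_j$. Keep the rows whose sole violations are underrepresented, $T:=\{j:\hat s_j<s_j\}$. Then $A(v_T)\cap E=\bigcup_{j\in T}E_j$.

Condition on which scenarios fall in each $E_j$. This determines $T$, and the remaining scenarios have law $P(\cdot\mid E^c)$. Moreover,

$$\gamma:=P(A(v_T)\mid E^c)\le\frac{\alpha-P(E)}{1-P(E)}\le\frac12 .$$

The conditional expectation of $r(v_T)-r_N(v_T)$ therefore equals

$$\sum_j(s_j-\hat s_j)^+-\gamma\sum_j(s_j-\hat s_j)\ \ge\ \frac12\sum_j(s_j-\hat s_j)^+ .$$

The centered binomial variable $Y=N(\hat s_j-s_j)$ has variance $V\ge Ns_j/2$ and satisfies $\mathbb EY^4\le3V^2+V$. By Hölder's inequality,

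$$\mathbb E|Y|\ge\frac{V}{\sqrt{3V+1}}\ge\frac12\min\{V,\sqrt V\}\ge\frac N4\varphi_N(s_j).$$

Thus $\mathbb E(s_j-\hat s_j)^+=\mathbb E|Y|/(2N)\ge\varphi_N(s_j)/8$. As $r(v_T)\le\alpha$, we obtain $\mathbb ED_N(\alpha)\ge\sum_j\varphi_N(s_j)/16$. Taking the supremum over $v$ proves (3.3). □

*Remark 3.1 (A lower bound in probability).* Let $W$ be a supremum of sums of $N$ independent, identically distributed centered terms, each bounded by 1 in absolute value and of variance at most $\alpha$. Then $\operatorname{Var}W\le2\mathbb EW+N\alpha$; see [4, Ch. 11]. Taking $W=ND_N(\alpha)$ gives $\operatorname{Var}D_N(\alpha)\le3\alpha/N$. Hence, for $\alpha\le1/2$, with probability at least $1-\beta$,

$$D_N(\alpha)\ge\theta_N(\alpha)/16-\sqrt{3\alpha/(\beta N)}.$$

For fixed $\beta$, the subtracted term has the order of the sampling error for a single row. □

### 3.3. Feasibility, and comparison with other estimators.

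**COROLLARY 3.3 (Feasibility and cost).** *Let $P$ be arbitrary, $\alpha=1-p$, $\Lambda=\log(3mN/\beta)$, and suppose that*

$$C\big(\Lambda^{3/2}\theta_N(2\alpha)+\sqrt{\alpha\Lambda/N}\big)\le\eta\le\alpha/2 .$$

*Then $\mathcal Z^N_{p+\eta}\subset\mathcal Z_p$ with probability at least $1-\beta$. Any fixed point of $\mathcal Z_{p+2\eta}$ belongs to $\mathcal Z^N_{p+\eta}$ with probability at least $1-\beta$.*

*Proof.* By (3.2), $D_N(2\alpha)\le\eta$ with probability at least $1-\beta/2$. Represent each $\xi_j$ as the quantile transform of a uniform variable. Every event $\{\xi_j>t\}$ of probability greater than $\alpha$ contains the event that this variable exceeds $1-\alpha$. By Chernoff's bound, outside a set of probability $m\exp(-N\eta^2/(2\alpha))\le\beta/2$, all such events have empirical probability greater than $\alpha-\eta$.

Now let $r(v)>\alpha$. If a single row has violation probability greater than $\alpha$, then $r_N(v)>\alpha-\eta$. Otherwise, adding rows one at a time gives $T$ with $\alpha<r(v_T)\le2\alpha$, and again $r_N(v)\ge r_N(v_T)>\alpha-\eta$. This proves the inclusion.

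For a fixed point of $\mathcal Z_{p+2\eta}$, Bernstein's inequality bounds the failure probability by $\exp(-N\eta^2/(3\alpha))\le\beta$. □

Thus, with probability at least $1-2\beta$, an optimal sampled solution is feasible at level $p$ and costs no more than a given decision feasible at level $p+2\eta$.

One might hope to reduce the margin by smoothing $r_N$, or by making the margin depend on the data. The next result shows that this cannot be done uniformly over small bounded changes of the density. Let $\mathcal P$ be the set of laws $P'$ with $7/8\le dP'/dP\le9/8$. Write $r'(v)=P'(A(v))$, and $\mathbb E'$ for expectation when the scenarios come from $P'$.

**PROPOSITION 3.4 (Arbitrary estimators).** *Let $\alpha\le1/2$. Every bounded measurable estimator $\hat r$ based on $N$ scenarios satisfies*

$$\sup_{P'\in\mathcal P}\mathbb E'\sup_{r(v)\le\alpha}[r'(v)-\hat r(v)]+\sup_{P'\in\mathcal P}\ \sup_{r(v)\le\alpha}\mathbb E'[\hat r(v)-r'(v)]\ \ge\ \frac{\theta_N(\alpha)}{32}.$$

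*For $\hat r=r_N$, the left side is at most $C\log^{3/2}(3mN)\,\theta_N(2\alpha)$.*

The first term measures possible infeasibility. The second measures conservatism at a fixed decision.

*Proof.* We use Assouad's construction [20]. Fix $v$ with $r(v)\le\alpha$, let $J=\{j:s_j(v)>0\}$, and put $e_j=\varphi_N(s_j(v))/8$. For $\omega\in\{-1,1\}^J$, define $P_\omega$ by rescaling $P$ on each $E_j(v)$, $j\in J$, to mass $s_j(v)+\omega_je_j$. Restore total mass one by rescaling on $A(v)^c$. Since $P(A(v)^c)\ge1/2$ and $\sum_je_j\le1/16$, we have $P_\omega\in\mathcal P$. Its violation probabilities are

$$r_\omega(v_T)=r(v_T)+\sum_{j\in T}\omega_je_j,\qquad T\subset J.$$

If two sign vectors differ only at $j$, the $\chi^2$-divergence between their laws is at most $(64/7)e_j^2/s_j(v)\le1/(7N)$. This also bounds the relative entropy. By Pinsker's inequality, the $N$-fold products are at total variation distance less than $1/2$.

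Draw $\omega$ uniformly and the sample from $P_\omega$. Then draw $\omega'$ independently from the conditional law of $\omega$ given the sample. Since $\omega'_j$ is a randomized test for $\omega_j$, we have $\mathbb P[\omega'_j\ne\omega_j]\ge1/4$. With $T=\{j:\omega_j=-1\}$, exchangeability of $\omega$ and $\omega'$ gives

$$\mathbb E[r_{\omega'}(v_T)-\hat r(v_T)]+\mathbb E[\hat r(v_T)-r_\omega(v_T)]=\sum_{j\in J}e_j\,\mathbb P[\omega'_j\ne\omega_j]\ge\frac1{32}\sum_j\varphi_N(s_j(v)).$$

The sample has the same joint law with $\omega'$ as with $\omega$. The two expectations are therefore bounded by the respective terms in the statement, which proves the lower bound.

For $\hat r=r_N$ the second term is zero. For the first, apply Theorem 3.2 to $P'$. Here $\{r\le\alpha\}\subset\{r'\le9\alpha/8\}\subset\{r\le2\alpha\}$, and sole-violation probabilities grow by at most $9/8$. □

## 4. Counting approximate $p$-efficient points.

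Call a set $V$ of thresholds an *$\eta$-cover at risk $\alpha$* if, for each $v$ with $r(v)\le\alpha$, some $w\in V$ satisfies $w\le v$ and $r(w)\le r(v)+\eta$. For every $p\ge1-\alpha$, we then have

$$\mathcal Z_p\subset\bigcup_{w\in V:\ r(w)\le1-p+\eta}\{v\in\mathbb R^m:v\ge w\}\subset\mathcal Z_{p-\eta}.$$

The elements of $V$ thus serve as approximate $p$-efficient points. They reduce (1.1) to a finite disjunction of deterministic constraints $g(x)\ge w$.

Let $H_\alpha(\eta)$ be the logarithm of the smallest cardinality of such a cover. Define

$$\kappa_\alpha(\eta):=\max\{k\ge1:K_\alpha(\eta/k)\ge k\},$$

with value zero if there is no such $k$.

**THEOREM 4.1 (Size of a cover).** *For every law and $0<\eta\le\alpha\le1/2$,*

$$\frac1{32}\,\kappa_\alpha(8\eta)\le H_\alpha(\eta)\le\kappa_{3\alpha}(\eta')\log\frac{4m^2\alpha}\eta,\qquad\text{where }\eta':=\frac\eta{4\log_2(4m)}.$$

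*Proof.* For the lower bound, suppose that $k=\kappa_\alpha(8\eta)\ge1$. Choose $v$ with $r(v)\le\alpha$ and a set $J$ of $k$ rows with $s_j(v)\ge8\eta/k$. Given a finite cover $V$, assign a covering point $w(T)\in V$ to each $v_T$, $T\subset J$.

If $w(T)=w(T')$, then $A(w(T))$ contains $A(v_T)$ and the sets $E_j(v)$ for $j\in T'\setminus T$. These are all disjoint, so $|T'\setminus T|\le k/8$. For independent uniform subsets $T,T'$, the number $|T'\setminus T|$ is binomial with mean $k/4$. Hoeffding's inequality gives

$$1/|V|\le\mathbb P[w(T)=w(T')]\le e^{-k/32}.$$

For the upper bound, put $\kappa=\kappa_{3\alpha}(\eta')$ and $\lambda=\eta'/(\kappa+1)$. If $k=K_{3\alpha}(\lambda')>\kappa$, the definition of $\kappa$ forces $\lambda'<\eta'/k$. Hence $K_{3\alpha}(\lambda)\le\kappa$, and $\lambda'K_{3\alpha}(\lambda')\le\eta'$ for all $\lambda'\le\lambda$. It follows that

$$\rho_{3\alpha}(\lambda)\le2\eta'\sum_{l\ge1}\min\{1,2^{-l}m\}\le2\eta'\log_2(4m)=\eta/2. \tag{4.1}$$

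For row $j$, take the grid of quantiles

$$\min\{t:\mathbb P[\xi_j>t]\le i\eta/(2m)\},\qquad1\le i\le M:=\lceil2m\alpha/\eta\rceil .$$

Let $r(v)\le\alpha$. For each $j$, take the smallest $i\ge1$ with $\mathbb P[\xi_j>v_j]\le i\eta/(2m)$, and let $\tilde v_j$ be the corresponding grid value. Then $\tilde v\le v$ and $r(\tilde v)\le r(v)+\eta/2$.

Apply Lemma 3.1 to $\tilde v$, with price $\lambda$ and no set removed. This selects a set $T$ with $|T|\le\kappa$. Put $B=A(\tilde v_T)$, and let $w_j$ be the smallest grid value for which

$$P(\{y:y_j>w_j\}\setminus B)\le\lambda. \tag{4.2}$$

By Lemma 3.1(ii), the value $\tilde v_j$ qualifies. Thus $w\le v$.

We claim that $P(A(w)\setminus B)\le\eta/2$. Otherwise, take a minimal set $I$ with $P(A(w_I)\setminus B)>\eta/2$. By (4.2) this probability is at most $\eta/2+\lambda$, so $r(w_I)\le\alpha+\eta+\lambda\le3\alpha$. Apply Lemma 3.1 to $w_I$ and $B$. By (4.2) and subadditivity, the empty set is a maximizer at price $\lambda$. Item (iii) and (4.1) then give $P(A(w_I)\setminus B)\le\eta/2$, a contradiction.

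Therefore $r(w)\le P(B)+\eta/2\le r(v)+\eta$. Finally, $w$ depends only on $\tilde v_T$, which takes at most $(1+mM)^\kappa\le(4m^2\alpha/\eta)^\kappa$ values. □

## 5. Linear models with regular noise.

### 5.1. The noise and the correlation matrix.

Shifting or positively rescaling the components does not change the quantities defined above. We therefore consider

$$\xi_j=\langle a_j,\zeta\rangle,\qquad|a_j|=1,$$

where $\zeta$ is centered with identity covariance, in any finite dimension. The correlation matrix is $R_{ij}=\langle a_i,a_j\rangle$, and it may be singular.

We assume that $\zeta$ has a density $e^{-U}$ with $U$ finite and locally Lipschitz, and that for some $\sigma\ge1$,

$$\mathbb E\,e^{|\langle u,\zeta\rangle|/\sigma}\le2,\qquad\mathbb E\,e^{|\langle u,\nabla U(\zeta)\rangle|/\sigma}\le2\qquad\text{for all }|u|=1. \tag{5.1}$$

Every standardized Gaussian vector has this form, with $\sigma=2$. Independent Laplace or logistic noise satisfies (5.1) with an absolute constant, by Bernstein's inequality for subexponential variables.

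For nonempty $J\subset[m]$, let $\delta(J)$ be the largest $\delta\in[0,1]$ for which there are numbers $b_j$ and vectors $z_j$, with $|z_j|\le1$, such that

$$\langle a_j,z_j\rangle-b_j\ \ge\ \langle a_i,z_j\rangle-b_i+\delta\qquad\text{for all distinct }i,j\in J. \tag{5.2}$$

In words, after fixing offsets, each row in $J$ can be made to lead all the others by $\delta$. The value $\delta(J)$ solves a second-order cone program, depends only on $R$, and equals 1 for singletons. Put

$$\Gamma(\nu):=\max_J\min\Big\{\delta(J),\sqrt{\delta(J)|J|/\nu}\Big\},\qquad k_\varepsilon(R):=\max\{|J|:\delta(J)\ge\varepsilon\},$$

with $k_\varepsilon(R)=0$ for $\varepsilon>1$.

**LEMMA 5.1 (Means and translations).** *Assume (5.1), and let $|u|=1$.*

*(i) If $0\le f\le1$ and $\mu=\mathbb Ef(\zeta)>0$, then both $\mathbb E[|\langle u,\zeta\rangle|f(\zeta)]$ and $\mathbb E[|\langle u,\nabla U(\zeta)\rangle|f(\zeta)]$ are at most $\sigma\mu\log(2/\mu)$.*

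*(ii) If $L\ge1$, $\mathbb P[\zeta\in S]\ge2e^{-L}$ and $|t|\le1/(\sigma L)$, then $\mathbb P[\zeta\in S+tu]\ge\mathbb P[\zeta\in S]/8$.*

*Proof.* Item (i) follows from (5.1) by Jensen's inequality under the measure $f\,d\mathbb P/\mu$.

For (ii), the density is positive and has an integrable gradient. Hence $G(t)=\mathbb P[\zeta\in S+tu]$ is positive and continuously differentiable, with $G'(t)=-\mathbb E[\langle u,\nabla U(\zeta)\rangle;\ \zeta\in S+tu]$. By (i), the function $y=\log(2/G)$ satisfies $|y'|\le\sigma y$. Since $y(0)\le L$, we get $y(t)\le e^{1/L}y(0)\le y(0)+2$. Finally, $e^{-2}>1/8$. □

### 5.2. Relating sole violations to the correlations.

In the next two proofs, events are identified with sets of values of $\zeta$, and $Y_j=\xi_j-v_j$. Translating $\zeta$ by $ta_j$, with $t\ge0$, increases $Y_j$ by $t$ and increases any other $Y_i$ by at most $t$.

**LEMMA 5.2 (From sole violations to separation).** *Assume (5.1). Suppose $r(v)\le\alpha$ and $s_j(v)\ge\lambda>0$ on a set $J$ of $k\ge1$ rows. Then some $J'\subset J$ satisfies*

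$$|J'|\ge\frac k2,\qquad\delta(J')\ge\frac{k\lambda}{32\,\alpha\sigma^2\log^2(4/\lambda)}.$$

*Proof.* Put $L=\log(4/\lambda)$ and $h=k\lambda/(32\alpha\sigma L)$. The events

$$W_j=\{Y_j>0,\ Y_j>Y_i\text{ for all }i\in J\setminus\{j\}\},\qquad j\in J,$$

are disjoint and have total probability at most $\alpha$. Thus $J'=\{j\in J:\mathbb P[W_j]\le2\alpha/k\}$ has at least $k/2$ elements.

Fix $j\in J'$ and let $S_j=\{\xi\in E_j(v),\ Y_j\le h\}$. The translates $S_j+iha_j$, $i=0,1,\dots$, are disjoint subsets of $W_j$. Suppose that $\mathbb P[S_j]>\lambda/2$. By Lemma 5.1(ii), every translate with $ih\le1/(\sigma L)$ has probability at least $\lambda/16$. There are more than $1/(\sigma Lh)$ of them, so

$$\mathbb P[W_j]>\frac\lambda{16\sigma Lh}=\frac{2\alpha}k,$$

a contradiction. Hence the event $\{\xi\in E_j(v),\ Y_j>h\}$ has probability at least $\lambda/2$.

Let $\bar z_j$ be the conditional mean of $\zeta$ on this event. Lemma 5.1(i) gives $|\bar z_j|\le\sigma L$. Moreover, $\langle a_j,\bar z_j\rangle-v_j\ge h$, while $\langle a_i,\bar z_j\rangle-v_i\le0$ for $i\ne j$. Dividing by $\sigma L$ proves (5.2) on $J'$, with $\delta=h/(\sigma L)\le1$. □

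The converse is more delicate. The vectors $z_j$ in (5.2) may be very atypical values of the noise, so the offsets $b_j$ need not be useful thresholds. We instead choose thresholds that share the risk equally among the rows, and use (5.2) to show that near-ties between rows are rare.

**LEMMA 5.3 (From separation to sole violations).** *Assume (5.1). Let $|J|=k$, $\delta=\delta(J)>0$, $\alpha\le1/2$ and $L=\log(16\sigma m/(\alpha\delta))$. There is a threshold $v$ with $r(v)\le\alpha$ for which at least $k/(24\sigma^2L^2)$ rows satisfy*

$$s_j(v)\ge10^{-4}\frac{\alpha\delta}{k\sigma^2L^2}.$$

*Proof.* Delete the rows outside $J$. Put $\mu=\alpha/(2k)$ and $h=\delta/(48\sigma L)$.

*Sharing the risk.* For $v\in\mathbb R^J$, define the following functions of $\zeta$:

$$Q=1+\sum_{i\in J}e^{Y_i/h},\qquad\pi_j=e^{Y_j/h}/Q,\qquad\pi_0=1/Q.$$

The smooth function $v\mapsto h\,\mathbb E\log Q+\mu\sum_jv_j$ is at least $\max\{0,\max_j(-v_j)\}+\mu\sum_jv_j$. It is coercive because $k\mu<1$. Fix a minimizer $v$. Stationarity gives $\mathbb E\pi_j=\mu$ for all $j\in J$. Any violation forces $\pi_0<1/2$, so

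$$r(v)\le2\,\mathbb E(1-\pi_0)=2k\mu=\alpha.$$

*Excluding near-ties.* Put $w_{ij}=\mathbb E[\pi_i\pi_j]$. Differentiation in $\zeta$ gives

$$h\nabla\pi_j=\pi_j\Big(\pi_0a_j+\sum_{i\in J\setminus\{j\}}\pi_i(a_j-a_i)\Big).$$

Integration by parts gives $\mathbb E\nabla\pi_j=\mathbb E[\pi_j\nabla U]$. By Lemma 5.1(i),

$$\Big|w_{0j}a_j+\sum_{i\in J\setminus\{j\}}w_{ij}(a_j-a_i)\Big|\le h\sigma\mu L=\frac{\mu\delta}{48}. \tag{5.3}$$

Take the inner product with $a_j$. Since $\langle a_j,a_j-a_i\rangle\ge0$, we get $w_{0j}\le\mu\delta/48$. The sum over $i$ in (5.3) therefore has norm at most $\mu\delta/24$.

Multiply (5.2) by $w_{ij}$ and sum over all distinct $i,j\in J$. The offsets cancel because $w_{ij}=w_{ji}$, leaving

$$\delta\sum_{j\in J}\sum_{i\in J\setminus\{j\}}w_{ij}\le\sum_{j\in J}\Big\langle z_j,\sum_{i\in J\setminus\{j\}}w_{ij}(a_j-a_i)\Big\rangle\le\frac{k\mu\delta}{24}.$$

Together with the bound on $w_{0j}$, this gives $\sum_{j\in J}\mathbb E[\pi_j(1-\pi_j)]\le k\mu/16$. So at least $k/2$ rows satisfy $\mathbb E[\pi_j(1-\pi_j)]\le\mu/8$. Call these rows good.

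For a good row, $\mathbb E[\pi_j;\ \pi_j<3/4]\le\mu/2$, and hence $\mathbb P[\pi_j\ge3/4]\ge\mu/2$. When $\pi_j\ge3/4$, it is at least three times each other weight. Thus

$$G_j:=\{Y_j>0,\ Y_j\ge Y_i+h\text{ for all }i\in J\setminus\{j\}\}\quad\text{satisfies}\quad\mathbb P[G_j]\ge\mu/2.$$

*Choosing a common level.* Since $\mathbb P[\xi_j\le v_j]\ge1/2$, (5.1) gives $v_j\ge-\sigma\log4\ge-\sigma L$. It also gives $\mathbb P[\xi_j>\sigma L]\le2e^{-L}\le\mu/4$. For a good row, therefore,

$$\mathbb P[G_j,\ Y_j\le2\sigma L]\ge\mu/4.$$

Cover $(0,2\sigma L]$ by at most $3\sigma L/h$ intervals of length $h$. For some $u_j\in[0,2\sigma L]$, the event $S_j=G_j\cap\{u_j<Y_j\le u_j+h\}$ has probability at least

$$\lambda_0:=\frac{\mu h}{12\sigma L}=\frac{\alpha\delta}{1152\,k\sigma^2L^2}.$$

Since $e^L\ge32\sigma$, we have $2/\lambda_0\le144\,\sigma L^2e^L\le e^{4L}$.

For $t\ge0$, row $j$ is the only violated row on $S_j+ta_j$ at the threshold $v+(u_j+t)\mathbf 1$. Lemma 5.1(ii), with $4L$ in place of $L$, gives

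$$s_j(v+u\mathbf 1)\ge\lambda_0/8\qquad\text{for }u\in[u_j,\,u_j+1/(4\sigma L)].$$

There are at least $k/2$ such intervals, all contained in $[0,3\sigma L]$. Some $u$ lies in at least $k/(24\sigma^2L^2)$ of them. The threshold $v+u\mathbf 1$ has the required properties. □

### 5.3. The sample size in terms of the correlations.

**THEOREM 5.4 (Characterization for linear models).** *Consider the model of Section 5.1, and let $\alpha\le1/2$.*

*(i) If $\alpha N\ge1$ and $\Psi=\sigma\log(3\sigma mN)$, then*

$$c\,\Psi^{-4}\alpha\,\Gamma(\alpha N)\le\theta_N(\alpha)\le C\,\Psi^3\alpha\,\Gamma(\alpha N),$$

*and consequently*

$$c\,\Psi^{-4}\alpha\,\Gamma(\alpha N)\le\mathbb ED_N(\alpha)\le C\,\Psi^5\alpha\,\Gamma(\alpha N).$$

*(ii) If $0<\varepsilon\le1$ and $\Phi=\sigma\log(3\sigma m/(\alpha\varepsilon))$, then*

$$c\,\Phi^{-2}\,k_{C\varepsilon\Phi^4}(R)\le H_\alpha(\varepsilon\alpha)\le C\,\Phi\,k_{c\varepsilon/\Phi^3}(R).$$

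*Proof.* For (i), put $\nu=\alpha N$. Singletons show that $\Gamma(\nu)\ge\nu^{-1/2}$. We use the identity

$$k\,\varphi_N(\alpha x/k)=\alpha\min\{x,\sqrt{xk/\nu}\}, \tag{5.4}$$

and the inequality $\varphi_N(at)\ge a\varphi_N(t)$ for $0\le a\le1$.

Take $J$ attaining $\Gamma(\nu)$. Then $\delta(J)\ge1/N$, so $\sigma L\le3\Psi$ in Lemma 5.3. That lemma and (5.4) give

$$\theta_N(\alpha)\ge c\,\Psi^{-4}|J|\,\varphi_N\big(\alpha\delta(J)/|J|\big)=c\,\Psi^{-4}\alpha\Gamma(\nu).$$

For the upper bound, fix $v$ with $r(v)\le\alpha$. Rows with $s_j(v)<1/(mN)$ contribute at most $1/N\le\alpha\Gamma(\nu)$ to (1.2). Divide the others into at most $C\Psi$ classes of the form $\lambda\le s_j(v)<2\lambda$, with $\lambda\ge1/(mN)$.

A class of size $k$ contributes at most $2\alpha\min\{x,\sqrt{xk/\nu}\}$, where $x=k\lambda/\alpha$. Lemma 5.2 provides $J'$ with $|J'|\ge k/2$ and $\delta(J')\ge cx/\Psi^2$. The contribution is therefore at most $C\Psi^2\alpha\Gamma(\nu)$. Summing over the classes bounds $\theta_N(\alpha)$, and Theorem 3.2 gives the estimates for $\mathbb ED_N(\alpha)$.

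For (ii), apply Theorem 4.1 with $\eta=\varepsilon\alpha$. If $k=\kappa_{3\alpha}(\eta')\ge1$, use Lemma 5.2 with risk $3\alpha$ and $\lambda=\eta'/k$. It gives a set $J'$ of at least $k/2$ rows with $\delta(J')\ge c\varepsilon/\Phi^3$, which proves the upper bound.

Conversely, suppose that $\delta(J)\ge C\varepsilon\Phi^4$. In Lemma 5.3 we then have $\sigma L\le2\Phi$, and we obtain $k'\ge c|J|/\Phi^2$ rows with

$$s_j(v)\ge\frac{c\,\alpha\delta(J)}{\Phi^4k'}\ge\frac{8\varepsilon\alpha}{k'},$$

provided $C$ is large enough. Hence $\kappa_\alpha(8\varepsilon\alpha)\ge k'$, which proves the lower bound. □

To read (i) as a sample size, define for $0<\varepsilon\le1$ the *effective dimension*

$$d_\varepsilon(R):=\max\{\delta(J)|J|:\delta(J)\ge\varepsilon\}.$$

Directly from the definitions,

$$\Gamma(\alpha N)<\varepsilon\quad\Longleftrightarrow\quad N>\frac{d_\varepsilon(R)}{\alpha\varepsilon^2}. \tag{5.5}$$

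Above this sample size, the expected margin is at most $C\Psi^5\varepsilon\alpha$. At or below it, and for $\alpha N\ge1$, the expected margin is at least $c\Psi^{-4}\varepsilon\alpha$. The law of the noise enters these bounds only through $\sigma$.

## 6. Comparison of correlation models.

Let $\operatorname{mst}(R)$ be the length of a minimum spanning tree on $[m]$, with edge lengths $|a_i-a_j|=\sqrt{2(1-R_{ij})}$. It can be computed in $O(m^2)$ operations.

**PROPOSITION 6.1 (Estimates for the effective dimension).** *For every correlation matrix and $0<\varepsilon\le1$:*

*(i) $\delta(J)\ge\min_{j\in J}\operatorname{dist}\big(a_j,\operatorname{span}\{a_i:i\in J\setminus\{j\}\}\big)$.*

*(ii) $d_\varepsilon(R)\le\max\{1,2\operatorname{mst}(R)\}$.*

*(iii) If $R$ has rank $q\ge2$, then $d_\varepsilon(R)\le6\,m^{1-2/q}$.*

*Proof.* For (i), we may assume the minimum is positive. Take $b_j=0$, and let $z_j$ be the normalized component of $a_j$ orthogonal to the other vectors.

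Adding (5.2) for the pairs $(i,j)$ and $(j,i)$ gives

$$\langle a_j-a_i,z_j-z_i\rangle\ge2\delta(J). \tag{6.1}$$

Hence $|a_i-a_j|\ge\delta(J)$ for distinct $i,j\in J$. If $|J|\ge2$, traversing each tree edge twice and taking shortcuts gives a closed tour of $J$ of length at most $2\operatorname{mst}(R)$. It has $|J|$ legs, which proves (ii).

For (iii), project the $z_j$ onto the span of the $a_i$ and use Minty's change of variables $y_j=a_j+z_j$. These points lie in a ball of radius 2, and (6.1) gives $|y_i-y_j|^2\ge8\delta(J)$. Comparing volumes yields $|J|^{1/q}\sqrt{2\delta(J)}\le2+\sqrt2$. Thus $\delta(J)\le6|J|^{-2/q}$. □

Under the assumptions of Theorem 5.4(i), item (ii) gives the explicit bound

$$\mathbb ED_N(\alpha)\le C\,\Psi^5\sqrt{\frac{\alpha\,(1+\operatorname{mst}(R))}N}.$$

In the first three examples below, the tree estimate of $d_\varepsilon(R)$ is sharp whenever $\varepsilon\le\delta([m])$. Their stated orders refer to that range.

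*Example 6.1 (A common factor).* Let $R_{ij}=\varrho\in[0,1)$ for $i\ne j$. Item (i) gives $\delta([m])\ge\sqrt{1-\varrho}$, and all edges have length $\sqrt{2(1-\varrho)}$. The effective dimension has order $1+m\sqrt{1-\varrho}$. A fixed positive correlation thus leaves the sample size linear in $m$, up to logarithms. □

*Example 6.2 (Autoregressive rows).* Let $R_{ij}=e^{-|i-j|/\tau}$ with $\tau\ge1$. The squared distances in item (i) are at least $\tanh(1/\tau)\ge1/(2\tau)$. Consecutive rows are at distance at most $\sqrt{2/\tau}$. The effective dimension has order $1+m/\sqrt\tau$. □

*Example 6.3 (Cumulated inflows).* Let $\xi_j$ be the standardized sum $S_j=X_1+\dots+X_j$. Suppose $X$ is a linear image of $\zeta$ whose covariance eigenvalues lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Stationary, invertible ARMA inflows satisfy this with bounds independent of $m$.

We have $\lambda_-j\le\operatorname{Var}S_j\le\lambda_+j$. Therefore $|a_j-a_{j-1}|\le2\sqrt{\lambda_+/(\lambda_-j)}$, and

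$$\operatorname{mst}(R)\le4\sqrt{m\lambda_+/\lambda_-}.$$

Conversely, any variable $S_j-\sum_{i\ne j}c_iS_i$ has the form $\sum_tu_tX_t$ with $u_j-u_{j+1}=1$, where $u_{m+1}=0$. Its variance is at least $\lambda_-/2$. Item (i) gives $\delta([m])\ge\sqrt{\lambda_-/(2m\lambda_+)}$.

For a fixed ratio $\lambda_+/\lambda_-$, the effective dimension therefore has order $\sqrt m$. The same order holds for bilateral constraints, since appending the rows $-\xi_j$ gives a tree of length at most $2\operatorname{mst}(R)+2$. □

*Example 6.4 (The tree estimate can be loose).* Take $m$ unit vectors in $\mathbb R^3$ at mutual distances at least $c/\sqrt m$. The tree has length of order at least $\sqrt m$, whereas item (iii) bounds the effective dimension by $6m^{1/3}$. So $\delta(J)$ cannot be replaced by the smallest pairwise distance in Theorem 5.4. □

The contrast between Examples 6.1 and 6.3 agrees qualitatively with the contrast between transportation and reservoir problems in [1]. We make no numerical prediction for those instances. Their covariance matrices are not given there, and our constants have not been optimized.

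## Concluding Remarks.

For separable probabilistic constraints at levels $p\ge1/2$, sole-violation probabilities determine the expected sampling margin of each distribution up to a logarithmic factor. They also bound the size of a cover by approximate $p$-efficient points from both sides. For linear models with regular noise, they lead to the sample size (5.5), expressed through the correlation matrix.

Two questions remain open. We do not know the best powers of the logarithms. We also do not know whether $d_\varepsilon(R)$ can be approximated within logarithmic factors in polynomial time for every $R$, although Proposition 6.1 gives computable bounds that are sharp for several standard models.
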